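\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cl}{\mathrm{cl}}

\title{The Strength of Cluster Cuts for Bayesian Network Structure Learning:\\
Exact Integrality Gaps for Unit Gains and for Binary Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact solvers for Bayesian network structure learning (BNSL) rely on the linear program defined by cluster inequalities, whose separation is NP-hard. We study how strong this relaxation is when parent sets have at most $k$ elements and scores are measured as gains over the empty network. For every $k$, we prove that its integrality gap is exactly $(k+1)/2$ in two cases: arbitrary domains with unit gains, and arbitrary gains with at most one non-empty parent set per variable. Both proofs give randomised $(k+1)/2$-approximation algorithms. The first uses only an acyclicity checker, and it also produces cluster cuts that certify its ratio to any accuracy. On such instances, the greedy reduced-cost bound of the solver ELSA can be off by a factor arbitrarily close to $k$. For unrestricted gains and domains, we compute the cluster bound within a factor $1+\varepsilon$ in polynomial time for each fixed $\varepsilon$. We do not determine the gap in that generality, but place it between $(k+1)/2$ and $0.86k+3$.
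\end{abstract}

\section{Introduction}

In score-based Bayesian Network Structure Learning (BNSL), each random variable must select one of its candidate parent sets, so that the resulting directed graph is acyclic and has the best total score. The problem is solved by Edmonds' branching algorithm when parent sets have at most one element~\cite{edmonds}, and is NP-hard when they may have two~\cite{chickering}.

Exact solvers depend on bounds. GOBNILP~\cite{gobnilp} obtains them from the \emph{cluster inequalities} of Jaakkola et al.~\cite{jaakkola}. These define facets, but finding a violated one is NP-hard~\cite{cussens}. ELSA, developed by Tr\"osser, de Givry and Katsirelos~\cite{elsa} on top of CPBayes~\cite{cpbayes}, instead finds clusters in polynomial time, by running an acyclicity checker on the values of zero reduced cost. It is competitive with GOBNILP in experiments. This raises two questions. What does the full set of cluster inequalities guarantee? And is an NP-hard separation step needed to obtain that guarantee?

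We measure a network by its \emph{gain} over the empty network, as is usual in the approximation literature~\cite{ziegler,harviainen}, and write $k$ for the largest size of a parent set. Ignoring acyclicity overestimates the optimal gain by a factor of at most $k+1$. Ziegler~\cite{ziegler} gave an approximation algorithm with ratio $k$, which is the best published ratio that we know of for BNSL. For $k=1$, the cluster relaxation is exact by Edmonds' theorem. We are not aware of an earlier determination of its integrality gap for any $k\geq 2$.

We answer both questions for two classes of instances and give partial answers in general. In Section~\ref{sec:unit}, we show that the gap is exactly $(k+1)/2$ when all non-empty parent sets have gain 1, whatever the domains. The proof is an algorithm that builds a network and a collection of clusters together, without solving a linear program. Its clusters match the worst-case guarantee of the full relaxation to any accuracy, while those of ELSA's greedy procedure need not. In Section~\ref{sec:binary}, we obtain the same exact gap for arbitrary gains when each variable has at most one non-empty parent set. Section~\ref{sec:general} treats unrestricted instances. There we give an approximation scheme for the cluster bound, and show that the gap is at most $0.86k+3$. Whether it equals $(k+1)/2$ for all instances is left open.

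\section{Preliminaries}

We assume familiarity with linear programming duality and with the ellipsoid method~\cite{gls}.

\subsubsection*{Bayesian Networks}

An instance consists of a set $V$ of $n$ variables and, for each $v\in V$, an explicitly listed domain $PS(v)$ of at most $d$ subsets of $V\setminus\{v\}$. Each domain contains $\emptyset$, and each $S\in PS(v)$ has size at most $k$ and a rational local score $\sigma^v(S)$. A \emph{network} selects one parent set per variable so that the resulting directed graph is acyclic.

The \emph{gain} of $S$ is $g_{v,S}=\sigma^v(\emptyset)-\sigma^v(S)$. Minimising the total score is the same as maximising the total gain, and we write $\OPT$ for the maximum. A \emph{family} is a pair $(v,S)$ with $S\in PS(v)$ and $S\neq\emptyset$. Families of non-positive gain affect neither $\OPT$ nor the bounds below, so we delete them. We assume that at least one family remains.

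An instance has \emph{unit gains} if every family has gain 1. The task is then to minimise the number of variables without parents. It has \emph{binary domains} if $|PS(v)|\leq 2$ for all $v$. The task is then to find a maximum-weight acyclic set of vertices in a digraph of in-degree at most $k$.

\subsubsection*{The Cluster LP}

A cluster is a non-empty set $C\subseteq V$. It \emph{traps} the family $(v,S)$ if $v\in C$ and $S\cap C\neq\emptyset$. For a vector $x$ indexed by families, let $x(C)$ be the sum of $x_{v,S}$ over the families trapped by $C$. After eliminating the variables of the empty parent sets, the relaxation for a pool $\calC$ of clusters is
\begin{align}
\max\ & \textstyle\sum_{(v,S)} g_{v,S}\,x_{v,S} \nonumber\\
\text{s.t. } & \textstyle\sum_{S} x_{v,S}\leq 1,\quad x\geq 0 && \forall v\in V \label{eq:deg}\\
& x(C)\leq |C|-1 && \forall C\in\calC. \label{eq:cluster}
\end{align}
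We write $U(\calC)$ for its optimum, and $U$ for the optimum when $\calC$ contains all clusters. Thus $\OPT\leq U\leq U(\calC)$. The \emph{integrality gap} of a class of instances is the supremum of $U/\OPT$ over the class.

The dual minimises $\sum_v z_v+\sum_{C\in\calC}(|C|-1)y_C$ over $z,y\geq 0$, subject to
\begin{equation}
z_v+\sum_{C\in\calC \text{ traps } (v,S)} y_C\ \geq\ g_{v,S}\qquad\text{for every family }(v,S). \label{eq:dual}
\end{equation}

Let $W=U(\emptyset)$, which is the sum over the variables of their best gains.

\begin{property}\label{prop:basic}
Every instance has $\OPT\geq W/(k+1)$ and $U\geq W/2$. For every $k\geq 1$, some instance with unit gains and binary domains has $U/\OPT\geq (k+1)/2$.
\end{property}

\begin{proof}
In a uniformly random order, each variable comes after all members of its best parent set with probability at least $1/(k+1)$. This gives the first bound. For the second, put $1/2$ on one best family of each variable that has a family. Singletons trap nothing, and $|C|/2\leq |C|-1$ for $|C|\geq2$.

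Finally, take $k+1$ variables with $PS(v)=\{\emptyset,V\setminus\{v\}\}$ and unit gains. Any two families form a cycle, so $\OPT=1$, while $W=k+1$.
\end{proof}

Cluster cuts therefore improve the trivial bound $W$ by a factor of at most 2. The next two sections show that, in their respective classes, they improve its worst-case ratio $k+1$ by this whole factor. Throughout, let $f(t)=2/(t+1)$.

\section{Cluster Generation for Unit Gains}\label{sec:unit}

In this section, gains are unit and domains are arbitrary.

Call $F\subseteq V$ \emph{closed} if $v\in F$ whenever some family $(v,S)$ has $S\subseteq F$. The empty set is closed. Let $\cl(Y)$ be the smallest closed superset of $Y$. It is computed by the acyclicity checker of \cite{cpbayes,elsa}, started with $Y$ already ordered and with the empty parent sets removed. For each variable that it adds, the checker provides a \emph{witness}, which is a non-empty parent set made of variables ordered earlier.

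Fix a closed set $F\neq V$. For $u\notin F$, let $X_u=\cl(F\cup\{u\})\setminus F$. These are the variables that can be placed next if only $u$ gives up its gain. The \emph{blocks} of $F$ are the distinct inclusion-maximal sets among the $X_u$. Since $u\in X_u$, the blocks cover $V\setminus F$. The \emph{private part} of a block consists of its elements that lie in no other block.

If $X_u$ is a block, then $u$ lies in its private part. Indeed, if $u$ belongs to a block $X_w$, then $X_u\subseteq X_w$, and the two blocks coincide. Private parts are therefore non-empty.

\begin{algorithm}[t]
\DontPrintSemicolon
$F\gets\emptyset$\;
\While{$F\neq V$}{
  compute the blocks of $F$\;
  pick a block $X$ uniformly at random, and some $u$ with $X=X_u$\;
  give $u$ the empty parent set, and the rest of $X$ their witnesses\;
  $P\gets$ the private part of $X$\;
  \emph{record} the cluster $P$ and \emph{mark} the variables of $X\setminus P$\;
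  $F\gets F\cup X$\;
}
\Return the network, the recorded clusters and the marked variables
\caption{Joint construction of a network and clusters}
\label{alg:unit}
\end{algorithm}

Algorithm~\ref{alg:unit} repeatedly places a random block. The set $F$ stays closed, and the output is acyclic because every variable is placed after its parents. With one counter per family, a closure takes time $O(knd)$, so a run takes time $O(kn^3d)$.

A round gains $|X|-1=|X\setminus P|+(|P|-1)$. Hence the gain $G$ of every run satisfies
\begin{equation}
G=\#\{\text{marked variables}\}+\sum_{P\text{ recorded}}(|P|-1). \label{eq:balance}
\end{equation}
The right-hand side is the dual objective of the 0/1 vector given by the marks and the recorded clusters. We say that a run \emph{covers} $(v,S)$ if $v$ is marked or a recorded cluster traps $(v,S)$.

\begin{example}
Consider the families $(1,\{2\})$, $(2,\{1\})$, $(3,\{2\})$, $(3,\{4\})$, $(4,\{1,5\})$ and $(5,\{3,4\})$. The blocks of $\emptyset$ are $\{1,2,3\}$ and $\{3,4,5\}$. Picking the first gains 2, records $\{1,2\}$ and marks $3$. The only block is then $\{4,5\}$, which gains 1 and is recorded. All families are covered, so $\OPT=U=3$.
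\end{example}

In general a run leaves some families uncovered. A family can be lost in a round only if its child is private to the chosen block and none of its parents is. Each unplaced parent then belongs to another block, whose choice would have helped the family. The next lemma shows that this compensates for the risk.

\begin{lemma}\label{lem:cover}
Algorithm~\ref{alg:unit} covers each family $(v,S)$ with probability at least $f(|S|)$.
\end{lemma}

\begin{proof}
Let $F$ be closed with $v\notin F$, and let $t=|S\setminus F|$. Then $t\geq1$, since $F$ is closed. We show by induction on $|V\setminus F|$ that a run continued from $F$ covers $(v,S)$ with probability at least $f(t)$. The lemma is the case $F=\emptyset$.

Let $B_1,\dots,B_m$ be the blocks of $F$, with private parts $P_1,\dots,P_m$. Let $j_i=|S\cap B_i|$, and let $p_i$ be the probability of covering $(v,S)$ given that $B_i$ is picked next. We need $\sum_i p_i\geq m f(t)$.

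If $v\notin B_i$, then $j_i\leq t-1$, because $F\cup B_i$ is closed. By induction,
\begin{equation}
p_i\ \geq\ f(t-j_i)\ =\ f(t)\Bigl(1+\frac{j_i}{t-j_i+1}\Bigr)\ \geq\ f(t)\Bigl(1+\frac{j_i}{t}\Bigr). \label{eq:step}
\end{equation}
If $v\in B_i\setminus P_i$, or if $v\in P_i$ and $S\cap P_i\neq\emptyset$, then $p_i=1\geq f(t)$.

So every $p_i$ is at least $f(t)$, unless some block, say $B_1$, has $v\in P_1$ and $S\cap P_1=\emptyset$. In that case $v$ lies in no other block, so \eqref{eq:step} holds for all $i\geq2$. Each of the $t$ elements of $S\setminus F$ lies in some block and is not private to $B_1$, so it lies in some $B_i$ with $i\geq 2$. Thus $\sum_{i\geq2}j_i\geq t$, and
\[
\sum_{i\geq2}p_i\ \geq\ f(t)\Bigl(m-1+\frac1t\sum_{i\geq2}j_i\Bigr)\ \geq\ m f(t). \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:unit}
For every $k\geq1$, the integrality gap on instances with unit gains and parent sets of size at most $k$ is exactly $(k+1)/2$. On these instances, Algorithm~\ref{alg:unit} returns a network of expected gain at least $2U/(k+1)$.
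\end{theorem}

\begin{proof}
Set
\[
z_v=\frac{k+1}{2}\Pr[v\text{ is marked}],\qquad
y_C=\frac{k+1}{2}\Pr[C\text{ is recorded}].
\]
By Lemma~\ref{lem:cover}, these values satisfy \eqref{eq:dual}. By \eqref{eq:balance}, their objective is $\frac{k+1}{2}\mathbb{E}[G]$. Weak duality gives
\[
U\leq\tfrac{k+1}{2}\,\mathbb{E}[G]\leq\tfrac{k+1}{2}\,\OPT .
\]
Property~\ref{prop:basic} gives the matching instance.
\end{proof}

This dual solution may use exponentially many clusters, but a small sample of runs is enough.

\begin{theorem}\label{thm:pool}
Let $0<\varepsilon,\delta<1$. On an instance with unit gains, perform
$T=\lceil (k+1)\varepsilon^{-2}\ln(nd/\delta)\rceil$
independent runs of Algorithm~\ref{alg:unit}. Let $\calC$ be the pool of recorded clusters and $G^*$ the best gain found. With probability at least $1-\delta$,
\[
G^*\leq\OPT\leq U(\calC)\leq\frac{k+1}{2(1-\varepsilon)}\,G^*.
\]
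\end{theorem}

\begin{proof}
Let $M=(1-\varepsilon)\,2T/(k+1)$. By Lemma~\ref{lem:cover} and the Chernoff bound, a given family is covered in fewer than $M$ runs with probability at most $\exp(-\varepsilon^2T/(k+1))\leq\delta/(nd)$. So with probability at least $1-\delta$, every family is covered at least $M$ times.

In that event, let $z_v$ be the number of runs that mark $v$, divided by $M$. Let $y_C$ be the number of runs that record $C$, divided by $M$. This solution satisfies \eqref{eq:dual}, and by \eqref{eq:balance} its objective is at most $TG^*/M$.
\end{proof}

The bound in this proof is obtained by counting, so it needs no LP solver.

\subsection{Comparison with Reduced-Cost Clusters}

The procedure \texttt{lowerBoundRC} of \cite{elsa} also uses only the checker. It repeatedly finds a minimal cluster in which every value of zero reduced cost is trapped, and raises the dual variable of that cluster as far as possible. The order in which its minimisation step tries to delete variables is left open. We show that minimality alone does not give the guarantee of Theorem~\ref{thm:pool}.

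\begin{theorem}\label{thm:elsa}
For all $k,m\geq2$, there is an instance with unit gains, binary domains and parent sets of size at most $k$ on which some execution of \texttt{lowerBoundRC}, started with an empty pool, returns a bound on the gain of at least $k(1-1/m)\OPT$.
\end{theorem}

\begin{proof}
Let $V=\mathbb{Z}_m\times\{1,\dots,k\}$. The non-empty parent set of $(i,j)$ consists of $(i+1,j)$ and all $(i,j')$ with $j'\neq j$. It has score 0, and the empty set has score 1. Two families with the same $i$ form a cycle, so $\OPT\leq m$.

Each column $C_j=\mathbb{Z}_m\times\{j\}$ induces a chordless directed cycle. It is therefore a minimal cluster of the required kind for as long as its empty parent sets have positive reduced cost. Minimisation returns it if the variables outside $C_j$ are tried first.

Let the procedure select $C_1,\dots,C_k$ in turn. Each raises the lower bound on the score by 1 and brings the reduced costs of its own empty parent sets to 0. The checker then succeeds and the procedure stops. The resulting bound on the gain is $mk-k\geq k(1-1/m)\OPT$.
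\end{proof}

\paragraph{Related Work.}
The random order in Property~\ref{prop:basic} is the standard proof of the Caro--Wei bound for independent sets. The quantity $2/(t+1)$ appears in the bound of Alon, Kahn and Seymour~\cite{aks} for induced forests in undirected graphs. Chan and Lau~\cite{chanlau} proved a gap of at most $(k+1)/2$ for a strengthened relaxation of a different problem, unweighted $k$-set packing. Lemma~\ref{lem:cover} has to deal with directed cycles and with many alternative parent sets per variable. The maximal blocks and their private parts serve this purpose.

\section{Rounding for Binary Domains}\label{sec:binary}

We now allow arbitrary gains, but assume binary domains. Write $S_v$ for the non-empty parent set of $v$ and $x_v$ for its LP variable. If $v$ has no family, let $S_v=\emptyset$ and $x_v=0$. Let $e_v=1-x_v$.

In this section, arcs go from $v$ to the members of $S_v$. The vertex set $Z$ of a directed cycle traps the families of all its members, so \eqref{eq:cluster} gives
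\begin{equation}
\sum_{v\in Z}e_v\geq1. \label{eq:cycle}
\end{equation}

The rounding has two phases. The first, Algorithm~\ref{alg:binary}, does not use $x$. It maintains a partition of the \emph{active} variables into groups, each with a root. A group is \emph{foreign} to a root $v$ if it meets $S_v$ and does not contain $v$. To \emph{retire} a group is to make all its members inactive.

\begin{algorithm}[t]
\DontPrintSemicolon
make every variable active, and the root of a singleton group\;
\While{some variable is active}{
  \uIf{some root has no foreign group}{retire its group\;}
  \uElseIf{some root has exactly one foreign group}{merge its group into that foreign group, which keeps its root\;}
  \Else{pick a root uniformly at random, \emph{discard} it and retire its group\;}
}
\caption{Grouping phase for binary domains}
\label{alg:binary}
\end{algorithm}

Every step decreases the number of groups and preserves two invariants:
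\begin{itemize}
\item[(a)] if an active variable $w$ is not a root, then all active members of $S_w$ are in the group of $w$;
\item[(b)] every active variable has a directed path to its root inside its group.
\end{itemize}
Indeed, a root loses its status only in a merge. At that moment it has a parent in the receiving group, and all its active parents lie in the two groups being merged.

\begin{lemma}\label{lem:discard}
A variable $v$ with $S_v\neq\emptyset$ avoids being discarded with probability at least $f(|S_v|)$.
\end{lemma}

\begin{proof}
Only active roots can be discarded. We show by induction on the number $m$ of groups that an active root $v$ with $t$ foreign groups survives with probability at least $\min\{1,f(t)\}$.

A deterministic step discards nothing, and it does not increase $t$ if $v$ remains an active root. At a random step we have $t\geq2$. One choice discards $v$, another $t$ choices decrease $t$ by one, and the remaining choices leave it unchanged. Since $tf(t-1)=2=(t+1)f(t)$, the survival probability is at least
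\[
\frac{t f(t-1)+(m-t-1)f(t)}{m}=f(t). \qedhere
\]
\end{proof}

The second phase breaks the remaining cycles. Let $X$ be a retired group with root $r$. For $w\in X$, let $D(w)$ be the minimum total $e$-weight of the vertices on a path from $w$ to $r$ inside $X$, counting both ends. It is finite by~(b), and
\begin{equation}
D(a)-e_a\leq D(b)\qquad\text{for every arc $a\to b$ inside $X$.} \label{eq:triangle}
\end{equation}
Draw $\theta$ uniformly from $[0,1)$. Say that $w$ is \emph{cut} if the interval $(D(w)-e_w,\,D(w)]$ contains a point of $\theta+\mathbb{Z}$. Whatever the outcome of the first phase, this happens with probability $e_w$.

\begin{lemma}\label{lem:acyclic}
If \eqref{eq:cycle} holds for every directed cycle, then every directed cycle contains a discarded or cut variable.
\end{lemma}

\begin{proof}
Let $Z$ be a cycle with no discarded variable. Let $X$ be the first retired group that meets $Z$, and let $r$ be its root. Just before $X$ is retired, all of $Z$ is active, and no undiscarded member of $X$ has an active parent outside $X$. Hence $Z\subseteq X$.

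Consider the merge that first puts all of $Z$ in a single group $B\subseteq X$, and let $u$ be the root of $B$. The cycle meets both merged groups, so it has an arc leaving the receiving group. By~(a), this arc starts at $u$. Call it $u\to w$.

At that time all of $X$ is active. So by~(a), every arc from $B$ to $X\setminus B$ starts at $u$. A variable that is not a root never becomes one, so either $r=u$ or $r\notin B$. It follows that every path from $w$ to $r$ inside $X$ visits $u$.

Take such a path of minimum weight, and choose it simple. Its portion from $w$ to $u$ forms a cycle with the arc $u\to w$, so this portion has weight at least 1. Its portion from $u$ to $r$ has weight at least $D(u)$. The two portions share only $u$, so
\[
D(w)\geq 1+D(u)-e_u .
\]
The interval $(D(u)-e_u,\,D(w)]$ therefore contains a point $\tau\in\theta+\mathbb{Z}$.

Walk along $Z$ from $w$ to $u$, and let $a$ be the last vertex with $D(a)\geq\tau$. If $a=u$, then $D(a)-e_a<\tau$ by the choice of $\tau$. Otherwise the next vertex $b$ has $D(b)<\tau$, and \eqref{eq:triangle} again gives $D(a)-e_a<\tau$. In both cases $a$ is cut.
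\end{proof}

\begin{theorem}\label{thm:binary}
For every $k\geq1$, the integrality gap on instances with binary domains, arbitrary gains and parent sets of size at most $k$ is exactly $(k+1)/2$. On these instances, a network of expected gain at least $2U/(k+1)$ can be found in randomised polynomial time.
\end{theorem}

\begin{proof}
Maximise the gain subject to \eqref{eq:deg} and the inequalities \eqref{eq:cycle}. This takes polynomial time, since \eqref{eq:cycle} is separated by a shortest-cycle computation. The optimal solution $x$ has value at least $U$.

Give $v$ the parent set $S_v$ if it is neither discarded nor cut, and the empty set otherwise. The result is acyclic by Lemma~\ref{lem:acyclic}. By Lemma~\ref{lem:discard}, it uses each family with probability at least $f(|S_v|)\,x_v\geq 2x_v/(k+1)$. Property~\ref{prop:basic} gives the matching instance.
\end{proof}

\paragraph{Related Work.}
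The merges of Algorithm~\ref{alg:binary} are the transformations by which Hecht and Ullman~\cite{hecht} characterise reducible flow graphs. A min--max theorem for cycles in such graphs is known~\cite{frank}, and Lemma~\ref{lem:acyclic} is a threshold-rounding form of it. What we add is Lemma~\ref{lem:discard}, which extracts such a subgraph while keeping each vertex with probability at least $2/(k+1)$. For symmetric digraphs the problem is weighted independent set, where Hochbaum~\cite{hochbaum} saved a similar factor of 2 using half-integrality. The cycle relaxation of a general digraph is not half-integral.

\section{Unrestricted Gains and Domains}\label{sec:general}

\subsection{Approximating the Cluster LP}

Large clusters contribute little to the bound. Among the small ones, a significant violation can be found by following parents that carry much LP weight.

\begin{lemma}\label{lem:sep}
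Let $s\geq2$ be an integer and let $x$ satisfy \eqref{eq:deg}. In time $(ks)^{O(s)}$ times a polynomial in the input size, we can either find a violated cluster of size at most $s$, or conclude that $(1-1/s)x$ satisfies all cluster inequalities.
\end{lemma}

\begin{proof}
Let
\[
h(C)=|C|-x(C)=\sum_{v\in C}\Bigl(1-\sum_{S\cap C\neq\emptyset}x_{v,S}\Bigr).
\]
Each summand is non-negative, and $C$ is violated exactly when $h(C)<1$. Call the arc $v\to u$ \emph{heavy} if $\sum_{S\ni u}x_{v,S}\geq s^{-3}$. At most $ks^3$ heavy arcs leave each variable.

We test every set of size at most $s$ that can be grown from a single variable along heavy arcs. There are at most $ns(ks^4)^{s-1}$ such sets. Suppose that none is violated.

Let $2\leq|C|\leq s$, and let $C'$ be the set reachable from a fixed element of $C$ by heavy arcs inside $C$. No heavy arc goes from $C'$ to $C\setminus C'$, so
\[
1\leq h(C')\leq h(C)+|C'|\,|C\setminus C'|\,s^{-3}\leq h(C)+1/s .
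\]
Thus $x(C)\leq|C|-1+1/s$, and $(1-1/s)x(C)\leq|C|-1$. If $|C|>s$, then $(1-1/s)x(C)\leq(1-1/s)|C|\leq|C|-1$. Singletons are never violated.
\end{proof}

\begin{theorem}\label{thm:ptas}
For every instance and every $0<\varepsilon\leq1/2$, a pool $\calC$ of clusters of size $O(1/\varepsilon)$ with
\[
U\leq U(\calC)\leq(1+\varepsilon)U
\]
can be computed in time $(k/\varepsilon)^{O(1/\varepsilon)}$ times a fixed polynomial in the input size.
\end{theorem}

\begin{proof}
Let $s=\lceil3/\varepsilon\rceil+1$. For $i=s,s-1,\dots,0$, run the ellipsoid feasibility algorithm~\cite{gls} on \eqref{eq:deg}, the inequality $g\cdot x\geq iW/s$ and the cluster inequalities, separating the latter by Lemma~\ref{lem:sep}. Stop altogether as soon as a query yields no violated inequality. Let $\calC$ contain all clusters generated.

If the run for $i$ finishes without such a query, the polynomially many inequalities that it received are jointly infeasible. Then $U(\calC)<iW/s$. This cannot happen for $i=0$, so we stop at some $i$.

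For that $i$, Lemma~\ref{lem:sep} gives $U\geq(1-1/s)\,iW/s$. We also have $U(\calC)\leq(i+1)W/s$, by the previous run if $i<s$ and trivially if $i=s$. Since $W\leq2U$,
\[
U(\calC)\leq\Bigl(\frac{s}{s-1}+\frac2s\Bigr)U\leq(1+\varepsilon)U. \qedhere
\]
\end{proof}

Since $k<n$, the running time is polynomial for fixed $\varepsilon$, even without a bound on $k$. The result is consistent with the observation in \cite{elsa} that small clusters tend to be the productive ones. Its error is relative to the gain $U$. It does not give a relative approximation of $W-U$, which may be much smaller.

\subsection{A General Bound on the Gap}

\begin{theorem}\label{thm:general}
For every $k\geq 1$, the integrality gap on all instances with parent sets of size at most $k$ lies between $(k+1)/2$ and $0.86k+3$.
\end{theorem}

\begin{proof}
The lower bound is Property~\ref{prop:basic}. For the upper bound we use Edmonds' theorem~\cite{edmonds}. It states that a non-negative vector on the arcs of a multidigraph is a convex combination of branchings if its total on the arcs entering each vertex is at most 1, and its total on the arcs inside each non-empty set $C$ is at most $|C|-1$. This settles $k=1$, so let $k\geq2$ and $q=1-1/k$.

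Independently give each variable the level $j\geq0$ with probability $(1-q)q^j$. A family $(v,S)$ \emph{survives} if no member of $S$ has a lower level than $v$, and at most one has the same level. This is least likely when $|S|=k$, and its probability is then
\[
p=\sum_{j\geq0}(1-q)\,q^{j(k+1)}\bigl(q^k+k(1-q)q^{k-1}\bigr)
=\frac{q^{k-1}(1+q)}{k(1-q^{k+1})}.
\]

Let $x$ be optimal for the full cluster LP. Represent each surviving family $(v,S)$ by an arc into $v$ of value $x_{v,S}$. The arc comes from the parent at the level of $v$ if there is one, and from a new source vertex otherwise. Edmonds' conditions follow from \eqref{eq:cluster} for sets that avoid the source, and from \eqref{eq:deg} for those that contain it. Hence some branching has gain at least the LP value of the surviving families.

The families of a branching form a network. Indeed, a cycle would have to stay within one level, and would then use only arcs of the branching. Taking expectations gives $\OPT\geq pU$. Finally, $q^{1-k}\leq e$ and $q^2\geq1-2/k$, so
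\[
\frac1p=\frac{k^2}{2k-1}\bigl(q^{1-k}-q^2\bigr)
\leq\frac{(e-1)k^2+2k}{2k-1}\leq0.86k+3. \qedhere
\]
\end{proof}

\section{Conclusion}

For unit gains, and separately for binary domains, the cluster relaxation of BNSL has integrality gap exactly $(k+1)/2$. On these classes, this extends to every $k$ the exactness given by Edmonds' theorem for $k=1$. NP-hard separation is not needed to obtain this guarantee. Cycle inequalities suffice for binary domains, and clusters sampled with an acyclicity checker approach it for unit gains. For arbitrary scores, the cluster bound on the gain can be approximated to any fixed accuracy in polynomial time.

Scores computed from data generally have neither unit gains nor binary domains. We conjecture that the gap is $(k+1)/2$ for all instances, but have proved only the bounds of Theorem~\ref{thm:general}. It also remains open whether some valid bound computable in polynomial time is at least as tight as $U$ on every instance. We have not evaluated the algorithms experimentally.

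\end{document}
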